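# THE PRICE OF REUSING DATA IN DIRICHLET AND BOOTSTRAP BOUNDS ON THE OPTIMALITY GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Dirichlet and bootstrap upper bounds of Lam and Zhou (2015) on the optimality gap of a sample average approximation solution, when one data set produces both the solution and the bound. We construct concave programs on which the lower limit of their coverage is arbitrarily close to zero, at every nominal level. We then consider two repairs: inflating the resampling variance by a factor $c^2$, and multiplying the bound by a constant $A$. For small nominal error, we determine the worst-case asymptotic non-coverage over all programs that satisfy a consistency condition and a Donsker condition on normalized increments. The answer is free of the dimension and requires no convexity, smoothness or uniqueness. Within this family of repairs, validity requires $c^2A\ge2+\sqrt2$, and every larger product is attainable at sufficiently high confidence levels. Taking $c^2=9$ and $A=1$ is valid at all levels of 95% or more.

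## 1 INTRODUCTION

Consider the stochastic program

$$F^*=\max_{\theta\in\Theta}F(\theta),\qquad F(\theta)=E[h(X;\theta)],\tag{1}$$

where $\Theta\subset\mathbb R^p$ and the law of $X$ is known only through i.i.d. observations $X_1,\dots,X_n$. The sample average approximation (SAA) returns a solution $\hat\theta_n$ of

$$\max_{\theta\in\Theta}\frac1n\sum_{i=1}^nh(X_i;\theta).\tag{2}$$

We want an upper confidence bound on its optimality gap $\Delta_n=F^*-F(\hat\theta_n)$, computed from the same observations.

Lam and Zhou (2015, Section 3) propose to reweight the data at random, compute the gap of a selected solution in each reweighted problem, and report quantiles. They motivate this by Bayesian arguments and claim no frequentist coverage for it. They also leave unspecified whether the selected solution may depend on the data. Their later paper (Lam and Zhou 2017) treats only empirical likelihood (EL) and assumes independence. Yet $\hat\theta_n$ is the natural solution to assess when further observations are unavailable.

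Earlier work approaches this question from two sides. Bounds in stochastic programming rely on observations that were not used to compute the solution (Mak, Morton, and Wood 1999; Bayraksan and Morton 2006; Lam and Qian 2018). The sharper EL theory of Duchi, Glynn, and Namkoong (2021) and Namkoong (2026) concerns fixed functionals such as $F^*$. Learning theory does allow reuse. Local Rademacher complexities bound $\Delta_n$ in finite samples for bounded objectives (Bartlett, Bousquet, and Mendelson 2005; Koltchinskii 2006), but they involve fixed-point equations and constants that are not optimized. Closest in spirit are the resampling penalties of Arlot (2009) and the wild refitting of Wainwright (2025), which bounds the error of least squares by refitting to rescaled residuals.

It is known that the bootstrap can be inconsistent for nonsmooth functionals (Dümbgen 1993; Fang and Santos 2019), and that bootstrap probabilities of regions are biased (Efron and Tibshirani 1998). Taking resamples of size $o(n)$ is a standard remedy, but it needs a limit law to rescale (Bickel, Götze, and van Zwet 1997). These results do not tell us whether a constant correction can make a gap bound valid across problems, or what the constant must be.

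We answer both questions for the bounds of Lam and Zhou. Under Assumption 1 below, the worst-case asymptotic coverage is governed by

$$\kappa=c\,\min\Big\{1,\ A-\frac1{r-1}\Big\},\qquad r=\sqrt{1+c^2},\tag{3}$$

where $c^2$ is the resampling variance factor and $A$ multiplies the bound. If $\kappa<0$, the worst-case coverage is zero. This includes the uncorrected bootstrap and the Pólya urn with $n$ draws. If $\kappa>0$, the worst case behaves at high confidence levels as if the normal critical value had been multiplied by $\kappa$. To our knowledge, both the lower bound and the matching guarantee are new.

Section 2 describes the bounds and states the results. Section 3 constructs the example, and Section 4 proves that it is asymptotically the worst case. Section 5 compares the corrected bounds with EL and discusses what remains open.

## 2 RESAMPLING BOUNDS AND THEIR WORST-CASE COVERAGE

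### 2.1 Dirichlet and Bootstrap Weights

Let $\mathbf w=(w_1,\dots,w_n)$ be an exchangeable random probability vector, independent of the data, such that

$$\sup_nE(nw_1)^4<\infty,\qquad\frac1n\sum_{i=1}^n(nw_i-1)^2\to c^2>0\quad\text{in probability}.\tag{4}$$

This covers the following schemes, where the number of draws $N$ satisfies $N/n\to\nu\in(0,\infty)$.

- The Bayesian bootstrap of Rubin (1981), with $Dir(1,\dots,1)$ weights, has $c^2=1$.
- The direct bootstrap with $N$ draws has $c^2=1/\nu$.
- The Pólya urn of Lam and Zhou with $N$ draws, in the non-informative limit of zero prior concentration, has $c^2=1+1/\nu$.

For the last two, the joint factorial moment of order $(j,l)$ of the counts of two observations converges to $\nu^{j+l}$ and to $j!\,l!\,\nu^{j+l}$ respectively. Chebyshev's inequality then gives (4). The experiments of Lam and Zhou use $N=n$.

Write $P^*$ for probability given the data. The resampled gap and its upper quantile are

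$$B_n=\sup_{\theta\in\Theta}\sum_{i=1}^nw_i\big(h(X_i;\theta)-h(X_i;\hat\theta_n)\big),\qquad U_n=\inf\{x:P^*(B_n\le x)\ge1-\beta\}.$$

We study the bound $AU_n$ for a constant $A>0$. The original proposal has $A=1$.

### 2.2 Statistical Guarantees

We take the usual measurability conditions on suprema and on $\hat\theta_n$ for granted, and assume the following.

**Assumption 1**

1. Problem (1) has a solution $\theta_0$, problem (2) has a solution $\hat\theta_n$, and $\Delta_n\to0$ in probability.
2. There are $\epsilon>0$ and a Donsker class $\mathscr G$ of functions with mean zero and variance one such that, for all $\theta$ in $\Theta_\epsilon=\{\theta\in\Theta:F(\theta)\ge F^*-\epsilon\}$,
$$h(x;\theta)-h(x;\theta_0)=F(\theta)-F^*+\sigma(\theta)g_\theta(x)$$
with $\sigma(\theta)\ge0$ and $g_\theta\in\mathscr G$. The identity holds for $x$ in a set of probability one that does not depend on $\theta$.

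Condition 2 says that the noise is asymptotically Gaussian at every scale. It holds whenever the functions $h(\cdot;\theta)$ span a finite-dimensional space of square-integrable functions. This covers finite $\Theta$, finitely supported $X$, and objectives affine in $x$, with arbitrary constraints. It also holds for conditional value-at-risk when $X$ has a positive continuous density at the relevant quantile. In that case the difference quotients of $h$ are bounded and monotone in $x$, with variances bounded away from zero near $\theta_0$.

Fix a weight scheme satisfying (4), and define the worst-case non-coverage

$$e(c,A,\beta)=\sup\ \limsup_{n\to\infty}P(\Delta_n>AU_n).$$

The supremum is over all programs, in all dimensions, that satisfy Assumption 1. The program and the law of $X$ stay fixed as $n$ grows. Let $\Phi$ be the standard normal distribution function and $z_\beta=\Phi^{-1}(1-\beta)$. Recall $r$ and $\kappa$ from (3).

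**Theorem 1** Let $0<\beta<1/2$. If $\kappa<0$, then $e(c,A,\beta)=1$. If $\kappa\ge0$, then
$$e(c,A,\beta)\ge\Phi(-\kappa z_\beta).$$
Both statements remain true when the supremum is restricted to concave programs on polytopes, with a unique solution and normal data.

**Theorem 2** Fix $c$ and $A$.

(i) If $0<\kappa<c$, then $e(c,A,\beta)=(1+o(1))\,\Phi(-\kappa z_\beta)$ as $\beta\to0$.

(ii) If $\kappa=c$, then $e(c,A,\beta)=\beta^{c^2+o(1)}$ as $\beta\to0$.

(iii) If $c\ge3$, $A\ge1$ and $\beta\le0.05$, then $e(c,A,\beta)\le\beta$.

Call $(c,A)$ *valid at $\beta$* if $e(c,A,\beta)\le\beta$.

**Corollary 3** A pair with $\kappa<1$ is valid at no $\beta\in(0,1/2)$. A pair with $\kappa>1$ is valid at all sufficiently small $\beta$. In particular:

(i) For $A=1$, the worst-case coverage is zero when $c^2<3$, and the dividing value for validity is $c^2=r_*^2-1=6.156\ldots$, where $r_*$ is the largest root of $r^3-3r^2-r+5$.

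(ii) Every pair valid at some $\beta<1/2$ has $c^2A\ge2+\sqrt2$. Every larger value of $c^2A$ is attained by a pair that is valid at all sufficiently small $\beta$.

The first two sentences follow directly from the theorems. For (i), when $A=1$ we have $\kappa=c(r-2)/(r-1)$, which has the sign of $c^2-3$. For $r\ge2$ it increases in $r$, and $\kappa^2=(r+1)(r-2)^2/(r-1)$.

For (ii), $\kappa\ge1$ means $c\ge1$ and $A\ge1/c+1/(r-1)$. Since $c^2=r^2-1$, this gives
$$c^2A\ge c+r+1\ge2+\sqrt2 .$$
If $c^2A$ is a given number above $2+\sqrt2$, choosing $c$ slightly above $1$ makes $\kappa>1$. Section 5 explains why $c^2A$ measures the price of the correction.

## 3 AN EXAMPLE THAT LIMITS THE COVERAGE

We prove Theorem 1. The example combines one main decision with many small side decisions that have no expected benefit. SAA overfits the side decisions, and resampling sees only a multiple $r-1$ of that overfit.

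Fix $\alpha>0$, $\lambda>(r-1)\alpha$ and an integer $k$. Put $\delta=A\lambda$ and $\rho=\alpha\sqrt{\pi/2}/k$. Let $X$ be standard normal in $\mathbb R^{k+1}$, with coordinates numbered from $0$, and set

$$\Theta=\{(s,u)\in\mathbb R\times\mathbb R^k:0\le s\le1,\ |u_j|\le s\},\qquad h(x;s,u)=sx_0+\rho\sum_{j=1}^ku_jx_j-\Gamma(s).$$

Here $\Gamma$ is continuous, $\Gamma(0)=0$, and $\Gamma$ has slope $\delta/l!$ on $(1/(l+1)!,\,1/l!)$ for each $l\ge1$. Thus $\Gamma$ is convex and strictly increasing. The program is concave, its unique solution is $0$, and Assumption 1 holds.

Take $n=(l!)^2$ with $l\ge2$, and let $Z=n^{-1/2}\sum_iX_i$ and $Y=\sqrt n\sum_iw_iX_i$. Multiply the decisions by $\sqrt n$ and the objective by $n$. The reweighted objective becomes

$$sY_0+\rho\sum_ju_jY_j-\Gamma_l(s),\qquad\Gamma_l(s)=n\Gamma(s/\sqrt n),$$

and the SAA objective is the same with $Z$ in place of $Y$. The slope of $\Gamma_l$ is at most $\delta$ on $(0,1)$, exactly $\delta$ on $(1/(l+1),1)$, and at least $\delta l$ beyond $1$. In particular, $|\Gamma_l(s)-\delta s|\le\delta/(l+1)$ on $[0,1]$.

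Let $V(y)=y_0+\rho\sum_{j\ge1}|y_j|$. Suppose $\delta<V(Z)<\delta l$ and $V(Y)<\delta l$. Then the SAA solution is $s=1$, $u_j=\operatorname{sign}Z_j$, and

$$n\Delta_n=\delta+O(1/l),\qquad nB_n=(V(Y)-\delta)^+-\Big(Y_0+\rho\sum_{j\ge1}\operatorname{sign}(Z_j)Y_j-\delta\Big)+O(1/l).\tag{5}$$

The vector $Z$ is standard normal. By the bootstrap limit theorem stated in Section 4.2, the conditional law of $Y-Z$ converges in probability to $N(0,c^2I)$.

Write $o(1)$ for terms that vanish in probability as $l\to\infty$ and then $k\to\infty$. By Markov's inequality, such terms also vanish in $P^*$-probability. The law of large numbers over $j$ gives

$$\rho\sum_{j\ge1}|Z_j|=\alpha+o(1),\qquad\rho\sum_{j\ge1}|Y_j|=r\alpha+o(1),\qquad\rho\sum_{j\ge1}\operatorname{sign}(Z_j)Y_j=\alpha+o(1).$$

Fix $x>\delta-\alpha+(cz_\beta-\lambda)^+$. On the event $\{Z_0>x\}$, the conditions for (5) hold outside a set of vanishing probability. Hence

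$$n\Delta_n=\delta+o(1),\qquad nB_n=\max\{(r-1)\alpha,\ \delta-\alpha-Y_0\}+o(1).$$

Choose $\lambda'\in((r-1)\alpha,\lambda)$ with $x>\delta-\alpha+cz_\beta-\lambda'$. On the same event,

$$P^*(\delta-\alpha-Y_0\le\lambda')\ge\Phi\Big(\frac{x-\delta+\alpha+\lambda'}c\Big)+o(1),$$

and the first term on the right exceeds $1-\beta$. Therefore $nU_n\le\lambda'+o(1)$. Since $A\lambda'<\delta$, the bound fails on $\{Z_0>x\}$ outside a set of vanishing probability. This proves $e(c,A,\beta)\ge\Phi(-x)$.

Now let $x$ decrease to its lower limit and $\lambda$ decrease to $(r-1)\alpha$. For every $\alpha>0$ we obtain $e(c,A,\beta)\ge\Phi(-x(\alpha))$, where

$$x(\alpha)=\big(A(r-1)-1\big)\alpha+\big(cz_\beta-(r-1)\alpha\big)^+ .$$

If $\kappa<0$, then $A(r-1)<1$ and $x(\alpha)\to-\infty$ as $\alpha\to\infty$. Otherwise, $\alpha\to0$ gives $cz_\beta$, while $\alpha=cz_\beta/(r-1)$ gives $cz_\beta(A-1/(r-1))$. The smaller of these is $\kappa z_\beta$, which proves Theorem 1.

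The function $\Gamma$ serves only to keep the program fixed, at the cost of passing to a subsequence of sample sizes. Replacing it by $\delta s/\sqrt n$ gives linear programs to which the same computation applies along all $n$.

## 4 A MATCHING GUARANTEE

### 4.1 A Gaussian Inequality

Let $Z$ be standard normal in $\mathbb R^m$, with law $\gamma$, and let $\xi,\xi'$ be independent standard normal scalars. Put $\psi(x)=E(\xi-x)^+$. This function is decreasing and satisfies $\psi(-x)=x+\psi(x)$.

We use two classical facts about a Borel set $K$ with $\gamma(K)\ge\Phi(x)$.

**(G1)** The variable $\operatorname{dist}(Z,K)$ is stochastically at most $(\xi-x)^+$, so its mean is at most $\psi(x)$. This is the Gaussian isoperimetric inequality (Borell 1975; Sudakov and Tsirel'son 1978).

**(G2)** For every $y$, $\gamma(K+y)\ge\Phi(x-|y|)$. This is the Neyman–Pearson lemma for a normal shift.

Gaussian concentration is a familiar tool for estimators defined by optimization; see Chatterjee (2014). Here we apply it to the set of samples on which the bound fails.

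Let $D$ be a closed subset of $\mathbb R^m\times[0,\infty)$ containing $(0,0)$. A pair $(u,t)\in D$ represents a decision with true gap $t$ and observed value $u\cdot z-t$ at the sample $z$. Fix $\zeta>0$ and a tolerance $\tau\ge0$, and define

$$K_\tau(u,t)=\big\{y:\ u'\cdot y-t'-\tau|u'|\le u\cdot y-t+t/A+\tau|u|\ \text{ for all }(u',t')\in D\big\}.$$

Up to the tolerance, this is the set of resamples at which the gap of $(u,t)$ appears to be at most $t/A$. Call $(u,t)\in D$ a *witness at $z$* if $u\ne0$ and

$$t\le u\cdot z+\tau|u|,\qquad P\big(z+cZ\in K_\tau(u,t)\big)\ge\Phi(\zeta).\tag{6}$$

Let $E_\tau$ be the set of points that have a witness.

**Lemma 4** Suppose that real numbers $b,b'$ and an integer $J\ge1$ satisfy

$$\psi(-b)+\frac{r+1}{r-1}\,\tau+\frac2{r-1}\Big[r\,\psi\Big(\frac{c\zeta-b'}r\Big)+\psi(b')\Big]+\frac{c\zeta+\psi(-b')}{r^J}<\kappa\zeta.\tag{7}$$

Then $\gamma(E_\tau)<\Phi(-b)+J\Phi(-b')$, for every $m$ and $D$.

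We prove the lemma in four steps. Put $R=c\zeta$.

*Step 1: Normalizing the witnesses.* By Fatou's lemma, the probability in (6) is upper semicontinuous in $(z,u,t)$. The set of triples in which $(u,t)$ is a witness at $z$ is therefore $\sigma$-compact. So $E_\tau$ is Borel, and we can choose a witness $(u,t)$ at each $z\in E_\tau$ in a Borel way. Write $K_z=K_\tau(u,t)$ and

$$a(z)=u\cdot z-t+t/A+\tau|u| .$$

The first part of (6) gives $a(z)\ge t/A$. Taking $(u',t')=(0,0)$ shows that $K_z$ lies in the half-space $\{y:a(z)+u\cdot(y-z)\ge0\}$. The second part of (6) then gives $a(z)\ge R|u|>0$.

Set $v=Ru/a(z)$ and $T=Rt/a(z)$, so that $|v|\le1$ and $0\le T/A\le R$. Define the affine function

$$\ell_z(y)=R+v\cdot(y-z)=v\cdot y-T+T/A+\tau|v| .\tag{8}$$

It is 1-Lipschitz and nonnegative on $K_z$, and $\ell_z(0)\le R+\tau$.

*Step 2: Comparing two witnesses.* Let $z,z'\in E_\tau$ with $a(z)\le a(z')$, and use primes for the quantities attached to $z'$. For $y\in K_z$, the definition of $K_z$ gives

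$$a(z)\,\ell_z(y)\ge a(z')\,\big(v'\cdot y-T'-\tau|v'|\big).$$

Since $\ell_z(y)\ge0$ and $a(z)\le a(z')$, we may drop both factors. Using (8) for $z'$,

$$\ell_z(y)\ge v'\cdot y-T'-\tau|v'|=r\,\ell_{z'}(y/r)-\frac{T'}A\big(r-A(r-1)\big)-(r+1)\tau|v'| .$$

Consequently

$$r\,\ell_{z'}(y/r)-\ell_z(y)\le\Lambda_0:=R\,\big(r-A(r-1)\big)^++(r+1)\tau\qquad\text{for }y\in K_z.\tag{9}$$

*Step 3: A recursion.* Suppose that $\gamma(E_\tau)\ge\Phi(-b)+J\Phi(-b')$. Because $\gamma$ has no atoms, we can split $E_\tau$ into Borel sets $S_0,\dots,S_J$ such that

- $\gamma(S_j)=\Phi(-b')$ for $j<J$, and $\gamma(S_J)\ge\Phi(-b)$;
- $a(z)\le a(z')$ whenever $z\in S_j$ and $z'\in S_{j+1}$.

Put
$$M_j(y)=\sup_{z\in S_j}\ell_z(y),\qquad\mu_j=EM_j(Z),\qquad d_j(y)=\operatorname{dist}(y,S_j).$$
Each $M_j$ is finite and 1-Lipschitz.

Fix $j<J$ and $z\in S_j$. The function $y\mapsto rM_{j+1}(y/r)-\ell_z(y)$ is 2-Lipschitz, and by (9) it is at most $\Lambda_0$ on $K_z$. It is therefore at most $\Lambda_0+2\operatorname{dist}(y,K_z)$ everywhere.

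For any $y$, (6) and (G2) give $P(y+cZ\in K_z)\ge\Phi(\zeta-|y-z|/c)$. By (G1),

$$E\operatorname{dist}(y+cZ,K_z)\le c\,\psi(\zeta-|y-z|/c)=E\big(c\xi+|y-z|-R\big)^+ .$$

Also, $E\ell_z(y+cZ)=\ell_z(y)\le\min\{M_j(y),\,R+|y-z|\}$. Combine these bounds and let $|y-z|$ decrease to $d_j(y)$. For every $y$,

$$r\,EM_{j+1}\Big(\frac{y+cZ}r\Big)\le\Lambda_0+\min\{M_j(y),\,R+d_j(y)\}+2E\big(c\xi+d_j(y)-R\big)^+ .\tag{10}$$

Now integrate (10) over $y\sim\gamma$. The vector $(y+cZ)/r$ is standard normal, so the left side becomes $r\mu_{j+1}$. By (G1), $d_j(y)$ is stochastically at most $(\xi'+b')^+$. Moreover,

$$E\big(c\xi+(\xi'+b')^+-R\big)^+\le E(c\xi+\xi'+b'-R)^++E(-\xi'-b')^+=r\,\psi\Big(\frac{R-b'}r\Big)+\psi(b').$$

Setting $\Lambda=\Lambda_0+2r\psi((R-b')/r)+2\psi(b')$, we obtain

$$r\mu_{j+1}\le\Lambda+\min\{\mu_j,\ R+\psi(-b')\}\qquad(0\le j<J).$$

*Step 4: The contradiction.* Use the second entry of the minimum for $j=0$ and the first entry afterwards. This gives

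$$\mu_J\le\frac\Lambda{r-1}+\frac{R+\psi(-b')}{r^J}.$$

On the other hand, (8) gives $M_J\ge R-d_J$, so $\mu_J\ge R-\psi(-b)$ by (G1). Finally,

$$R-\frac{R\,(r-A(r-1))^+}{r-1}=R\min\Big\{1,\ A-\frac1{r-1}\Big\}=\kappa\zeta .$$

The last three relations contradict (7), which proves Lemma 4.

### 4.2 From the Gaussian Model to the Data

For a function $g$ with mean zero, put
$$\mathbb G_ng=n^{-1/2}\sum_ig(X_i),\qquad\mathbb G_n^*g=\sqrt n\sum_i(w_i-1/n)g(X_i).$$

A Donsker class $\mathscr G$ of such functions is totally bounded in $L^2$. The process $\mathbb G_n$ converges weakly in $\ell^\infty(\mathscr G)$ to a centered Gaussian process $\mathbb G$ with uniformly $L^2$-continuous paths. Under (4), the conditional law of $\mathbb G_n^*$ converges in probability, in the bounded Lipschitz metric, to the law of $c\,\mathbb G$. This is the exchangeable bootstrap theorem of Præstgaard and Wellner (1993); see van der Vaart and Wellner (1996, Theorem 3.6.13).

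**Lemma 5** Let $\beta<1/2$. If (7) holds with $\zeta=z_\beta$ and $\tau=0$, then $e(c,A,\beta)\le\Phi(-b)+J\Phi(-b')$.

To prove this, fix a program satisfying Assumption 1. Take $\eta>0$ so small that $\beta+2\eta<1/2$ and (7) still holds with $\tau=4\eta$ and $\Phi(\zeta)=1-\beta-2\eta$.

Choose a map $\pi$ from $\mathscr G$ into a finite subset of $\mathscr G$ such that

$$P\Big((1+c)\sup_{g\in\mathscr G}|\mathbb Gg-\mathbb G\pi g|\ge\eta/2\Big)<\eta/2 .$$

Let $\mathbf f=(f_1,\dots,f_m)$ be an orthonormal basis for the span of this subset in $L^2$. Put $Z_n=\mathbb G_n\mathbf f$ and $Z_n^*=\mathbb G_n^*\mathbf f$. For $\theta\in\Theta_\epsilon$, define $u(\theta)$ and $t(\theta)$ by

$$\sigma(\theta)\,\pi g_\theta=u(\theta)\cdot\mathbf f,\qquad t(\theta)=\sqrt n\,(F^*-F(\theta)).$$

Then $|u(\theta)|=\sigma(\theta)$. Let $D$ be the closure of the set of these pairs. It depends on $n$ but not on the data, and $\theta_0$ contributes the point $(0,0)$.

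With probability at least $1-\eta-o(1)$, all of the following hold:

(a) $\hat\theta_n\in\Theta_\epsilon$ and $\sup_g|\mathbb G_n(g-\pi g)|\le\eta$;

(b) $P^*\big(\sup_g|\mathbb G_n^*(g-\pi g)|>\eta\big)\le\eta$;

(c) the conditional law of $Z_n^*$ is within Prokhorov distance less than $\eta$ of $N(0,c^2I)$.

Suppose that (a)–(c) hold and $\Delta_n>AU_n$. Write $(u,t)$ for the pair attached to $\hat\theta_n$. Since $U_n\ge0$, we have $t>0$. Since $\hat\theta_n$ is at least as good as $\theta_0$ in (2), part (a) gives $t\le u\cdot Z_n+\eta|u|$. In particular, $u\ne0$.

By (a) and (b), with $P^*$-probability at least $1-\eta$, every $\theta\in\Theta_\epsilon$ satisfies

$$\Big|\sqrt n\sum_iw_i\big(h(X_i;\theta)-h(X_i;\theta_0)\big)-\big(u(\theta)\cdot(Z_n+Z_n^*)-t(\theta)\big)\Big|\le2\eta|u(\theta)| .$$

The inequality $\Delta_n>AU_n$ implies $P^*(\sqrt nB_n<t/A)\ge1-\beta$. Together these give

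$$P^*\big(Z_n+Z_n^*\in K_{2\eta}(u,t)\big)\ge1-\beta-\eta .$$

The $\eta$-neighborhood of $K_{2\eta}(u,t)$ lies in $K_{3\eta}(u,t)$. By (c), $(u,t)$ is therefore a witness at $Z_n$ with tolerance $3\eta$. That is, $Z_n\in E_{3\eta}$.

Similarly, the $\eta$-neighborhood of $E_{3\eta}$ lies in $E_{4\eta}$. The law of $Z_n$ converges to $\gamma$ in Prokhorov distance, so for large $n$,
$$P(Z_n\in E_{3\eta})\le\gamma(E_{4\eta})+\eta .$$
Lemma 4 bounds $\gamma(E_{4\eta})$ uniformly in $D$. Hence

$$\limsup_{n\to\infty}P(\Delta_n>AU_n)\le\Phi(-b)+J\Phi(-b')+2\eta,$$

and letting $\eta\to0$ proves Lemma 5.

### 4.3 Choosing the Parameters

We now prove Theorem 2. Write $\zeta=z_\beta$.

For (i), take
$$b=\kappa\zeta-\zeta^{-2},\qquad b'=(\kappa+c)\zeta/2,\qquad J=\lceil\zeta\rceil .$$
Because $0<\kappa<c$, the left side of (7) at $\tau=0$ equals $b$ plus terms that are exponentially small in $\zeta$. So (7) holds for small $\beta$. Moreover, $\Phi(-b)/\Phi(-\kappa\zeta)\to1$ and $J\Phi(-b')=o(\Phi(-\kappa\zeta))$. Lemma 5 and Theorem 1 give (i).

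For (ii), note that $e(c,A,\beta)$ is nonincreasing in $A$, and that $\Phi(-\kappa z_\beta)=\beta^{\kappa^2+o(1)}$ for $\kappa>0$. Apply (i) to multipliers increasing to $r/(r-1)$, for which $\kappa$ increases to $c$. This gives the upper bound, and Theorem 1 gives the lower bound.

For (iii), it suffices to treat $A=1$. We have $\zeta\ge1.64$, $r\ge\sqrt{10}$ and $\kappa\ge1.61$. Take
$$b=\zeta+0.25,\qquad b'=\zeta+0.85,\qquad J=3 .$$
The ratio $(c\zeta-b')/r$ increases in both $c$ and $\zeta$, so it is at least $0.76$. We use the values $\psi(0.76)\le0.129$, $\psi(1.89)\le0.012$ and $\psi(2.49)\le0.003$, together with $(c+1)/r^3\le0.127$. The three nonzero terms on the left of (7) are then at most

$$\zeta+0.262,\qquad0.381,\qquad0.127\,\zeta+0.028 .$$

Their sum is less than $1.61\,\zeta$, so (7) holds.

By log-concavity of $\Phi$, the ratio
$$\frac{\Phi(-\zeta-0.25)+3\,\Phi(-\zeta-0.85)}{\Phi(-\zeta)}$$
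decreases in $\zeta$. At $\zeta=1.64$, its numerator is below $0.049$ and its denominator is above $0.050$. Lemma 5 now gives (iii), which completes the proof of Theorem 2.

## 5 COMPARISON OF THE METHODS

The cost of a correction can be read off a regular problem. Let $\Theta=\mathbb R^p$, $X\sim N(0,I)$ and $h(x;\theta)=x\cdot\theta-\theta^\top H\theta/2$, with $H$ positive definite. Writing $\bar X$ for the sample mean,

$$\Delta_n=\tfrac12\bar X^\top H^{-1}\bar X,\qquad B_n=\tfrac12\Big(\sum_iw_iX_i-\bar X\Big)^\top H^{-1}\Big(\sum_iw_iX_i-\bar X\Big).$$

Thus $AU_n$ is asymptotically $c^2A$ times the true $1-\beta$ quantile of $\Delta_n$. Corollary 3 says that the infimum of this factor over valid corrections is $2+\sqrt2$. The corrected bounds need no more optimization solves than the original ones.

The EL gap bound, program (8) of Lam and Zhou (2015), has no dimension-free correction of its threshold. It maximizes the expression for $B_n$ over weights with $-2\sum_i\log(nw_i)\le\chi^2_{q,\beta}$, where $\chi^2_{q,\beta}$ is the $1-\beta$ quantile of $\chi^2_q$. By the uniform expansion of Duchi, Glynn, and Namkoong (2021), the attainable vectors $\sqrt n(\sum_iw_iX_i-\bar X)$ form a set that converges in probability to the ball of squared radius $\chi^2_{q,\beta}$. So $n$ times the EL bound converges to $\lambda_{\max}(H^{-1})\chi^2_{q,\beta}/2$.

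For $H=I$, validity at $\hat\theta_n$ therefore forces $q\ge p$. When $H^{-1}$ is close to a matrix of rank one, the same threshold exceeds the true quantile by a factor of nearly $\chi^2_{p,\beta}/\chi^2_{1,\beta}$ or more. This factor grows linearly in $p$.

Table 1 evaluates the theorems for the Pólya urn with $A=1$. The entries are computed from the formulas, not simulated.

| Number of draws $N$ | $n$ | $n/2$ | $n/3$ | $n/4$ | $n/5$ | $n/8$ |
|---|---|---|---|---|---|---|
| Variance factor $c^2$ | 2 | 3 | 4 | 5 | 6 | 9 |
| Worst-case non-coverage | $1$ | $\ge0.50$ | $\ge0.26$ | $\ge0.12$ | $\ge0.056$ | $\le0.05$ |

Table 1: Worst-case asymptotic non-coverage of the nominal 95% upper bound on $\Delta_n$.

Several questions remain open. Our guarantees are asymptotic for each fixed program, and their sharpness refers to the limit $\beta\to0$. At $\beta=0.05$ and $A=1$, we locate the required variance factor only between $6.156$ and $9$. We have not decided exact validity on the boundary $\kappa=1$. Finally, the lower bound $2+\sqrt2$ applies to bounds of the form $AU_n$, and we do not know whether another procedure can reuse the data at a lower price.
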